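# Fixed points of growth transformations for functions of Gaussians

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The extended Baum transformation, which goes back to [7] and [12], re-estimates the means and variances of Gaussians. Kanevsky [9] proved that for a general objective function and a large constant $C$ it gains $T/C$ to first order, where $T$ is an explicit sum of squares. Full covariance matrices are treated in [10]. The growth theorem excludes the points where $T=0$, which are the fixed points of the transformation. This paper asks how many such points there are.

For a large class of objectives the training data force many of them. Take $K$ points in general position in $\mathbb R^d$, allow full covariance matrices, and put $\beta=\binom{K-1}{d}$. Consider any increasing function of the values of one Gaussian whose partial derivatives have polynomially bounded ratios. We prove that if its fixed points are nondegenerate, then at least $\beta$ of them are saddles with exactly $d$ ascending directions. The bound is attained by linear forms. For the likelihood of $J$ Gaussians with fixed positive mixture weights or transition probabilities, and $K>Jd$, the total number is at least $(\beta+1)^J-\beta^J$, again under nondegeneracy. For mixtures we prove nondegeneracy for almost every sufficiently large sample. Objectives with negative terms are treated only in the case used for the experiments in [9], linear forms in dimension one, and there we give an exact count.

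The closest earlier result is in [1], where particular samples on the line are shown to give at least $K/2$ nontrivial critical points of the likelihood of two Gaussians. The mixture weights are free in [1] and fixed here, so neither result contains the other. Our bound holds for almost every sample and has order $K^{d(J-1)}$. Bad local maxima of the population likelihood are constructed in [8]. The papers [11], [14] study a different problem, the critical points of a mixture density as a function of the observation. Our count is similar in spirit to Varchenko's count of critical points for products of powers of linear functions [18].

## 2 Growth transformations for Gaussian parameters

Let $Y=\{y_1,\dots,y_K\}$ be distinct points of $\mathbb R^d$ that do not lie in one hyperplane. Let $x_i=N(y_i,\theta)$ be the values of the Gaussian density with parameters $\theta=(\mu,\Sigma)$, where $\Sigma$ is positive definite. For a $C^2$ function $R$ on $(0,\infty)^K$ put
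$$F(\theta)=R(x_1,\dots,x_K),\qquad c_i=x_i\frac{\partial R}{\partial x_i},\qquad n=\sum_i c_i .$$
The transformation is
$$\hat\mu=\frac{\sum c_iy_i+C\mu}{n+C},\qquad \hat\Sigma=\frac{\sum c_iy_iy_i^T+C(\Sigma+\mu\mu^T)}{n+C}-\hat\mu\hat\mu^T. \tag{1}$$

Let $\phi(y)$ be the vector of the $D=d(d+3)/2$ monomials of degrees one and two, and write $N(y,\theta)=\exp(\xi\cdot\phi(y)-\Lambda(\xi))$. Both $\xi$ and $\eta=E_\theta\phi=\nabla\Lambda$ are global coordinates, and $\Omega=\partial\eta/\partial\xi$ is positive definite. Since $\nabla_\xi F=\sum c_i(\phi(y_i)-\eta)$, formula (1) reads
$$\hat\eta=\eta+(n+C)^{-1}\nabla_\xi F. \tag{2}$$
So the fixed points are the critical points of $F$, for every $C$ with $n+C\ne0$. At such a point the Jacobian of (2) is
$$\mathrm{Id}+(n+C)^{-1}H\Omega^{-1},\qquad H=\nabla^2_\xi F. \tag{3}$$

We call a fixed point *nondegenerate* if $H$ is invertible. Its *index* $u$ is the number of positive eigenvalues of $H$. When $n+C>0$, this is the number of eigenvalues of (3) that exceed 1. For several Gaussians, (1) is applied to each of them. Then (2) and (3) hold with $\Omega$ block diagonal and $n$ scalar on each block.

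### 2.1 Problem

Describe the polynomial
$$\mathcal M(t)=\sum_{\text{fixed points}}t^{u}.$$
We write $\mathcal M\succeq p$ if $\mathcal M(t)=p(t)+(1+t)Q(t)$ for a polynomial $Q$ with nonnegative integer coefficients. In that case every coefficient of $\mathcal M$ is at least the corresponding coefficient of $p$, and $\mathcal M(-1)=p(-1)$.

## 3 Linear forms in dimension one

Let $d=1$, $y_1<\dots<y_K$, and $l(\mu,\sigma)=\sum a_ix_i$ with real $a_i\neq0$. We have $\partial l/\partial(\sigma^2)=\frac12\partial^2l/\partial\mu^2$. Hence a fixed point is a zero of order $k\ge2$ of $\mu\mapsto\partial l/\partial\mu$. We give it multiplicity $\lfloor k/2\rfloor$. It is nondegenerate exactly when $k=2$.

**Theorem 1** *Let $S$ be the number of sign changes in $a_1,\dots,a_K$. Let $Z$ be the number of real zeros of $\xi\mapsto\sum a_ie^{\xi y_i}$, with multiplicity. Then the number of fixed points for $l$, with multiplicity, is*
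$$K-1-\frac{S+Z}{2}. \tag{4}$$

For positive coefficients this is $K-1$, and the fixed points occur at Silverman's critical bandwidths [16]. The proof uses Sturm's method of counting zeros, see [2].

*Proof*
Put $\xi=\mu/\sigma^2$ and $\tau=1/\sigma^2$. Then $-\partial l/\partial\mu$ is a positive multiple of the entire function
$$g(\xi,\tau)=\sum a_i(\xi-\tau y_i)e^{\xi y_i-\tau y_i^2/2},$$
which satisfies $g_\tau=-\frac12g_{\xi\xi}$. Let $z(\tau)$ be the number of real zeros of $g(\cdot,\tau)$. These zeros stay bounded when $\tau$ is bounded, because the terms $i=1$ and $i=K$ dominate as $\xi\to-\infty$ and $\xi\to+\infty$ respectively.

Let $\xi_0$ be a real zero of order $k$ of $g(\cdot,\tau_0)$, where $\tau_0\ge0$. By the differential equation and Taylor's formula, $\epsilon^{-k}g(\xi_0+\epsilon\zeta,\tau_0\pm\epsilon^2)$ tends to a nonzero multiple of $He_k(\zeta)$ for the plus sign and of $He_k(i\zeta)$ for the minus sign. The convergence is locally uniform in complex $\zeta$. Here $He_k$ is the Hermite polynomial, which has $k$ simple real zeros placed symmetrically about 0.

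By Hurwitz's theorem and symmetry under conjugation, the $k$ complex zeros near $\xi_0$ are simple for $\tau\ne\tau_0$ close to $\tau_0$. All of them are real for $\tau>\tau_0$, and $k\bmod 2$ of them are real for $\tau<\tau_0$. So multiple real zeros are isolated, and as $\tau$ increases past a fixed point, $z$ increases by twice its multiplicity. Since $g(\xi,0)=\xi\sum a_ie^{\xi y_i}$, we also get $z(\tau)=Z+1$ for small $\tau>0$.

The sequence $a_1,-a_1,\dots,a_K,-a_K$ has $2K-1-S$ sign changes. For a small fixed $h>0$ and large $\tau$, it gives the signs of $\partial l/\partial\mu$ at $y_1-h,y_1+h,\dots,y_K+h$. Thus $z(\tau)\ge2K-1-S$ for large $\tau$.

Conversely, fix a $\tau$ at which all real zeros are simple. For small $h$, the function $l(\mu+h,\sigma)-l(\mu-h,\sigma)$ has at least $z(\tau)$ real zeros. Up to a positive factor it is an exponential sum in $\mu$ whose coefficients have the same sequence of signs. Descartes' rule [13, Part V] gives $z(\tau)\le2K-1-S$. So the total increase of $z$ is $2K-2-S-Z$. Q.E.D.

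## 4 Counting principle

In higher dimensions we replace zero counting by the following special case of the Morse inequalities of Conley and Zehnder [4]. Homology has rational coefficients.

**Proposition 1** *Let $X$ be a convex polytope with nonempty interior, given by finitely many affine inequalities $f\ge0$. Let $V$ be a $C^1$ vector field near $X$. Assume the following.*

1. *Each inequality is either an entrance, meaning $df(V)>0$ on $X\cap\{f=0\}$, or an exit, meaning $df(V)<0$ there.*
2. *All zeros of $V$ in $X$ are hyperbolic.*
3. *Some continuous function increases strictly along every nonconstant trajectory that stays in $X$ for all real times.*

*Let $L$ be the union of the exit faces, and let $u$ denote unstable dimension. Then*
$$\sum_{\text{zeros in }X}t^{u}\ \succeq\ \sum_k\dim H_k(X,L)\,t^k. \tag{5}$$

Indeed, condition 1 makes $X$ an isolating block with exit set $L$. Conditions 2 and 3 make the finitely many zeros a Morse decomposition of its maximal invariant set.

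## 5 Fixed points for general functions

Call a subset $I\subset\{1,\dots,K\}$ *thin* if the points $y_i$, $i\in I$, lie in a hyperplane. The thin sets form a simplicial complex $\Gamma$. Including the empty set in the sum, put
$$\beta=\beta(Y)=(-1)^d\sum_{I\text{ thin}}(-1)^{|I|}.$$
This is the unsigned Möbius invariant of the affine matroid of $Y$, and it is positive [15]. By Folkman's theorem [5], the reduced homology of $\Gamma$ has dimension $\beta$ in degree $d-1$ and vanishes in all other degrees.

The data are in *general position* if no $d+1$ points lie in a hyperplane. Then $\Gamma$ is the $(d-1)$-skeleton of a simplex and
$$\beta=\binom{K-1}{d}.$$

We call $R$ *tempered* if there is a constant $A$ such that for all $i,k$ and all $x\in(0,\infty)^K$
$$0<\frac{\partial R}{\partial x_i}\le A(1+|x|)^A\,\frac{\partial R}{\partial x_k}. \tag{6}$$
Linear forms with positive coefficients are tempered. So are all polynomials with nonnegative coefficients that contain every linear term. Further examples, for $b_i>0$, are the rational function $\sum x_i/(b_i+x_i)$ and the log-likelihood $\sum\log(b_i+x_i)$ of one mixture component when the others are held fixed.

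**Theorem 2** *Let $R$ be tempered. Then the fixed points of (1) form a nonempty compact set. If they are all nondegenerate, then*
$$\mathcal M(t)\succeq\beta\,t^d. \tag{7}$$
*In particular, at least $\beta$ fixed points then have index $d$, and $\sum(-1)^u=(-1)^d\beta$ does not depend on $R$.*

*Remark:* The linearization principle of [9] reduces local growth for a general function to growth for a linear form. Theorem 2 is a global counterpart for the signed number of fixed points. Neither inequality in (6) can be dropped. Theorem 1 gives smaller counts when there are negative coefficients, and the increasing function $\prod x_i$ has a single fixed point, of index 0.

## 6 Proof of Theorem 2

### 6.1 Steps

1. We replace the Gaussian by a probability vector on the data, and (1) by a vector field on a simplex.
2. We show that a vector that is almost supported by a thin set moves closer to that set.
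3. We apply Proposition 1 and compute the homology from $\Gamma$.

### 6.2 Discretization

Let $\Delta$ be the simplex of probability vectors $w=(w_1,\dots,w_K)$. The letter $G$ will always denote a maximal thin set. Put
$$m_G(w)=\sum_{i\notin G}w_i,\qquad s(w)=\min_Gm_G(w).$$
If $s(w)>0$, then $w$ has a positive definite covariance matrix. Let $\theta(w)$ be the Gaussian with the same mean and covariance, that is, with $\eta=\psi(w):=\sum w_i\phi(y_i)$.

Assume that all $c_i$ are positive, and define
$$b(\eta)=(c_1/n,\dots,c_K/n),\qquad B=b\circ\psi,\qquad V(w)=B(w)-w. \tag{8}$$
The field $V$ is $C^1$ near $\{w\in\Delta: s(w)>0\}$ in the affine hull of $\Delta$. For $J$ Gaussians we use (8) block by block on $\Delta^J$. The next lemma covers that case too.

**Lemma 1** *The map $w\mapsto\theta(w)$ is a bijection from the zeros of $V$ to the fixed points of (1). At a zero, $DV$ is invertible if and only if the fixed point is nondegenerate. In that case the zero is hyperbolic, and its unstable dimension is the index. Finally, $F(\theta(w))$ increases strictly along every nonconstant trajectory that is defined and bounded for all real times.*

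*Proof*
The map $\psi\circ b$ is (2) with $C=0$. The fixed points of $b\circ\psi$ and $\psi\circ b$ correspond under $\psi$, which gives the bijection.

The matrices $Db\,D\psi$ and $D\psi\,Db$ have the same nonzero eigenvalues, with multiplicity. By (3), the eigenvalues of $DV$ other than $-1$ are therefore those of $n^{-1}H\Omega^{-1}$ other than $-1$. The latter matrix is similar to $H(n\Omega)^{-1}$, and $n\Omega$ is positive definite. So its eigenvalues are real and have the same signs as those of $H$.

Along a trajectory we have $\dot\eta=n^{-1}\nabla_\xi F$, and hence
$$\dot F=(\nabla_\xi F)^T(n\Omega)^{-1}\nabla_\xi F\ge0 .$$
If this vanishes at some time, then $\eta$ is constant by uniqueness of solutions. Then $\dot w=b-w$ with constant $b$, and the only solution bounded for all real times is constant. Q.E.D.

### 6.3 Nearly singular Gaussians

*Notation*

Put $v_i=(1,y_i)$, $M=\sum w_iv_iv_i^T$ and $\rho_i=v_i^TM^{-1}v_i$. At $\theta(w)$ we have $\det M=\det\Sigma$ and $\rho_i=1+(y_i-\mu)^T\Sigma^{-1}(y_i-\mu)$. Moreover,
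$$x_i=\frac{e^{(1-\rho_i)/2}}{(2\pi)^{d/2}(\det M)^{1/2}},\qquad \sum w_i\rho_i=d+1,\qquad w_i\rho_i\le1. \tag{9}$$
The second relation is the trace of $M^{-1}M$. The third holds because $M-w_iv_iv_i^T$ is positive semidefinite.

**Lemma 2** *There is $\kappa>0$, depending only on $Y$, such that if $s=s(w)=m_G(w)>0$, then*
$$\kappa\le\max_ix_i\le\kappa^{-1}s^{-d},\qquad x_i\le\kappa^{-1}s^{-d}e^{-\kappa/s}\quad\text{for } i\notin G. \tag{10}$$

*Proof*
By (9), some $\rho_i$ is at most $d+1$. Since $\det M$ is bounded above on $\Delta$, this gives the lower bound.

The set $\{i:w_i\ge s/K\}$ is not thin, since otherwise some $m_{G'}(w)$ would be less than $s$. So it contains $d+1$ affinely independent points. The Cauchy–Binet formula gives $\det M\ge\kappa_1s^{d+1}\ge\kappa_1s^{2d}$, where $\kappa_1>0$ depends only on $Y$. With $\rho_i\ge1$ this gives the upper bound on $\max x_i$.

For each $G$ fix a vector $e$ such that $e\cdot v_i=0$ exactly for $i\in G$. By the Cauchy–Schwarz inequality,
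$$(e\cdot v_i)^2\le\rho_i\,e^TMe\le\rho_i\,s\max_k(e\cdot v_k)^2 .$$
Hence $\rho_i\ge\kappa_2/s$ for $i\notin G$, where $\kappa_2>0$ depends only on $Y$. The last bound follows from (9). Q.E.D.

### 6.4 The count

Let $s=s(w)=m_G(w)>0$, and let $x_k$ be the largest of the $x_i$. By (6),
$$B_i(w)\le c_i/c_k\le A(1+|x|)^Ax_i/x_k .$$
For $i\notin G$, Lemma 2 bounds this by a constant times $e^{-\kappa/s}$ times a fixed power of $1/s$. So there is $\epsilon\in(0,1/K)$ such that
$$m_G(B(w))<m_G(w)\quad\text{whenever}\quad 0<m_G(w)=s(w)\le\epsilon. \tag{11}$$
Thus all zeros of $V$ lie in the polytope $X=\{w\in\Delta:s(w)\ge\epsilon\}$, and the set of fixed points is compact.

The barycenter of $\Delta$ is an interior point of $X$. The inequalities $w_i\ge0$ are entrances because $B_i>0$. The inequalities $m_G\ge\epsilon$ are exits by (11), so $L=\{s=\epsilon\}$. If all fixed points are nondegenerate, Lemma 1 supplies the other conditions of Proposition 1.

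Let $U=\{w\in\Delta:s(w)\le\epsilon\}$. Excision for polyhedra gives
$$H_k(X,L)=H_k(\Delta,U)=\tilde H_{k-1}(U).$$
The set $U$ is the union of the convex polytopes $U_G=\{w\in\Delta:m_G(w)\le\epsilon\}$. If several sets $G$ have a common element $i$, then the corresponding $U_G$ all contain the $i$-th vertex of $\Delta$. Conversely, a common point $w$ of several $U_G$ has a coordinate $w_i\ge1/K>\epsilon$, and this $i$ belongs to all the sets $G$.

So the cover of $U$ by the $U_G$ has the same nerve $\mathcal N$ as the cover of $\Gamma$ by its maximal simplices. By the nerve theorem [3], a finite union of convex polytopes is homotopy equivalent to the nerve of that cover. Hence $U\simeq\mathcal N\simeq\Gamma$, and (5) becomes (7).

If there were no fixed points, (7) would apply with $\mathcal M=0$. This is impossible because $\beta>0$. Q.E.D.

## 7 Sharpness for linear forms

**Theorem 3** *Let $R=\sum a_ix_i$ with all $a_i>0$.*

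*(a) For almost every $a$, all fixed points are nondegenerate.*

*(b) Every nondegenerate fixed point has $d\le u\le d(d+1)/2$.*

*(c) Let $Y$ be in general position. There is $A_0$ such that for almost every $a\in[1,2]^{K-1}\times[A_0,\infty)$ the number of fixed points is exactly $\binom{K-1}{d}$.*

*Proof*
(a) The coordinatewise logarithm is a diffeomorphism from the interior of $\Delta$ to $\mathbb R^K$ modulo constant vectors. In this quotient, (9) gives
$$\log w-\log B(w)=\Phi(w)-\log a,\qquad \Phi_i(w)=\log w_i+\rho_i(w)/2 .$$
So the zeros of $V$ are the solutions of $\Phi(w)=\log a$, and at a zero $DV$ is invertible exactly when $D\Phi$ is. Now apply Sard's theorem to $\Phi$, and use Lemma 1.

(b) Identify a direction $\zeta$ in the coordinates $\xi$ with the polynomial $q=\zeta\cdot(\phi-\eta)$. The second derivative of $x_i$ in this direction is $x_i(q(y_i)^2-E_\theta q^2)$. At a fixed point, $w=c/n$ and $\theta$ have the same moments of orders one and two. Therefore
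$$H(q)=n\,(\operatorname{Var}_wq-\operatorname{Var}_\theta q). \tag{12}$$
This form vanishes on the $d$-dimensional space of those $q$ that have degree at most one. A nondegenerate form with such a subspace has at least $d$ positive and $d$ negative eigenvalues. Hence $d\le u\le D-d$.

(c) We show that $u\le d$ at every fixed point when $a_K$ is large. Suppose not. Take a sequence of fixed points with $u>d$, $a_K\to\infty$, $a_i\in[1,2]$ for $i<K$, and $w\to w^0$. For each of them there is a number $\lambda$ with
$$\log w_i+\rho_i/2=\log a_i+\lambda\quad\text{for all }i. \tag{13}$$
Averaging (13) with weights $w_i$ gives $\lambda\le(d+1)/2$. By (9) and (13),
$$d\le\sum_{i<K}w_i\rho_i\le2e^\lambda\sum_{i<K}\rho_ie^{-\rho_i/2}\le2Ke^\lambda .$$
So $\lambda$ is bounded, and (13) gives $\rho_K\to\infty$. Hence $M(w^0)$ is singular, and the support $I_0$ of $w^0$ has at most $d$ elements.

Put $I=I_0\cup\{K\}$ and fix $k\in I_0$. Then $\rho_k\le1/w_k$ is bounded. For $i\notin I$ we have $w_i\to0$ and $\rho_i=2\log(1/w_i)+O(1)$, so $w_i\rho_i^2\to0$.

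The polynomials $q$ that take equal values at all $y_i$, $i\in I$, form a subspace of codimension at most $d$. Take such a $q$ with $\operatorname{Var}_\theta q=1$. An affine change of variables to the standard Gaussian shows that $|q(y_i)|\le C_d\,\rho_i$, where $C_d$ depends only on $d$. Thus, uniformly in $q$,
$$\operatorname{Var}_wq\le\sum_{i\notin I}w_i\,(q(y_i)-q(y_k))^2\to0 .$$
By (12), $H$ is eventually negative definite on this subspace. This contradicts $u>d$.

Together with (a) and (b), this shows that for almost every $a$ in the stated range all fixed points are nondegenerate of index $d$. Setting $t=-1$ in (7) gives their number. Q.E.D.

*Example.* In contrast with dimension one, the number can exceed $\beta$. Let $Y\subset\mathbb R^2$ consist of the origin and the vertices of an equilateral triangle centered there, so that $\beta=3$. Give each vertex weight $\epsilon/3$ and the origin weight $1-\epsilon$. This $w$ gives a fixed point for $a_i=w_i/x_i$.

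Homogeneous quadratics correspond bijectively to their values at the three vertices. For nonzero ones, $\operatorname{Var}_wq$ has order $\epsilon$ and $\operatorname{Var}_\theta q$ has order $\epsilon^2$. So for small $\epsilon$ the quadratic block of (12) is positive definite. The linear block is zero and the mixed block has rank two. Hence the point is nondegenerate of index 3, and it persists for nearby $a$. By (7), almost every nearby $a$ has at least five fixed points.

## 8 Generalization to several Gaussians

Let $x_{ij}=N(y_i,\theta_j)$ for $j=1,\dots,J$. Consider the homogeneous polynomial
$$P=\sum_\nu a_\nu\prod_{i=1}^Kx_{i\nu(i)},\qquad a_\nu>0, \tag{14}$$
where $\nu$ runs over all maps from $\{1,\dots,K\}$ to $\{1,\dots,J\}$. This covers the likelihood of a mixture with fixed positive weights. It also covers a hidden Markov model with fixed positive initial and transition probabilities. For $C=0$, (1) is the Baum–Welch update of the Gaussians.

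**Theorem 4** *Suppose that $Y$ is not contained in a union of $J$ hyperplanes. Then the fixed points for (14) form a nonempty compact set. If they are all nondegenerate, then*
$$\mathcal M(t)\succeq\sum_{k=0}^{J-1}\binom Jk\beta^k\,t^{\,J-1+k(d-1)}. \tag{15}$$
*In particular, their number is then at least $(\beta+1)^J-\beta^J$.*

*Proof*
We use $R=\log P$, which has the same fixed points and indices. With $A=\max a_\nu/\min a_\nu$, formula (14) gives
$$\sum_jc_{ij}=1,\qquad A^{-1}\frac{x_{ij}}{\sum_kx_{ik}}\le c_{ij}\le A\frac{x_{ij}}{\sum_kx_{ik}}. \tag{16}$$
Write $w=(w^1,\dots,w^J)\in\Delta^J$, $s_j=s(w^j)$, $n_j=\sum_ic_{ij}$ and $B^j_i=c_{ij}/n_j$.

**Step 1.** *The Gaussians cannot all degenerate.* For any $G_1,\dots,G_J$ there is an index $i$ outside their union. Since $n_j\le K$,
$$\sum_jm_{G_j}(B^j)\ge\sum_jc_{ij}/K=1/K. \tag{17}$$
Let $W=\{w\in\Delta^J:\sum_js_j\ge1/(2K)\}$. This is the convex polytope given by the inequalities $w^j_i\ge0$ and $\sum_jm_{G_j}(w^j)\ge1/(2K)$. By (17), it contains all zeros of $V$. By (17) and $B^j_i>0$, all these inequalities are entrances wherever $\min_j s_j>0$.

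**Step 2.** *The most singular Gaussian degenerates further.* Let $w\in W$ and suppose $0<s=\min_ks_k=m_G(w^j)$. Some $s_k$ is at least $1/(2JK)$, so the corresponding $\theta_k$ lies in a fixed compact set. Together with Lemma 2, this gives a constant $\kappa'>0$ such that
$$\kappa'\le\sum_kx_{ik}\le J\kappa^{-1}s^{-d}\quad\text{for all } i.$$
By (10) and (16),
$$n_j\ge\frac{\kappa^2s^d}{AJ},\qquad c_{ij}\le\frac{A}{\kappa\kappa'}\,s^{-d}e^{-\kappa/s}\quad\text{for } i\notin G .$$
So there is $\epsilon\in(0,1/(2JK))$ such that $m_G(B^j)<s$ whenever $s\le\epsilon$.

All zeros of $V$ therefore lie in $X=\{w\in W:\min_js_j\ge\epsilon\}$, which proves compactness. The barycenter is interior to $X$, and the inequalities $m_G(w^j)\ge\epsilon$ are exits. In the nondegenerate case Proposition 1 applies. As before, $H_k(X,L)=\tilde H_{k-1}(U)$, where now $U=\{w\in W:\min_js_j\le\epsilon\}$.

**Step 3.** *Homology.* Cover $U$ by the convex polytopes $U_{j,G}=\{w\in W:m_G(w^j)\le\epsilon\}$. A subfamily has a common point exactly when both of the following hold:

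- for each $j$ that occurs in it, the corresponding sets $G$ have a common element;
- some $j$ does not occur in it.

The first condition is necessary as in Section 6.4, and the second because $J\epsilon<1/(2K)$. For sufficiency, take $w^j$ to be a suitable vertex if $j$ occurs, and the barycenter otherwise.

Let $\mathcal C$ be the augmented chain complex of the nerve $\mathcal N$ of Section 6.4. Grade it by the number of vertices, so that the empty simplex spans $\mathcal C_0$, and put $\bar{\mathcal C}=\mathcal C/\mathcal C_0$. The homologies of $\mathcal C$ and $\bar{\mathcal C}$ are the reduced and ordinary homologies of $\mathcal N$, shifted by one. Their Poincaré polynomials are $\beta t^d$ and $t+\beta t^d$, and the first homology injects into the second.

By the two conditions above, the augmented chain complex of the nerve of $\{U_{j,G}\}$ is the kernel of the surjection $\mathcal C^{\otimes J}\to\bar{\mathcal C}^{\otimes J}$. By the Künneth formula this surjection is injective on homology. The long exact sequence then gives
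$$\sum_k\dim H_k(X,L)\,t^k=\frac{(t+\beta t^d)^J-(\beta t^d)^J}{t}.$$
This is the right side of (15). Nonemptiness follows as in Theorem 2. Q.E.D.

**Corollary 1** *Fix positive mixture weights $\pi_1,\dots,\pi_J$. Let $K\ge2J\binom{d+4}{4}$ and $\beta=\binom{K-1}{d}$. For almost every sample $Y$, the likelihood $\prod_i\sum_j\pi_jx_{ij}$ has at least $(\beta+1)^J-\beta^J$ critical points in the means and covariances. At least $J\beta^{J-1}$ of them have index $d(J-1)$.*

*Proof*
Almost every sample is in general position. Since $K>Jd$, such a sample is not covered by $J$ hyperplanes. Nondegeneracy is proved in the Appendix. Q.E.D.

*Remark:* The components are labeled, and points at which some of them coincide are included in the count. For $J=2$ there is only one such point, given by the sample mean and covariance. So in that case at least $2\binom{K-1}{d}$ critical points have two distinct components.

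## 9 Appendix

We prove that in the setting of Corollary 1 all critical points are nondegenerate for almost every $Y$. The dimension count in the next lemma is of the kind used in [17].

**Lemma 3** *Let $\Theta\subset\mathbb R^p$ be open, and let $f:\Theta\times\mathbb R^d\to\mathbb R^r$ be real analytic. Suppose that $\omega\cdot f(\theta,\cdot)$ is nonconstant for all $\theta$ and all $\omega\ne0$. Let $K\ge p+r$, and let a submanifold of $\mathbb R^r$ be given. Then for almost every $Y$ the map $\theta\mapsto\Psi(\theta,Y)=\sum_if(\theta,y_i)$ is transversal to it.*

*Proof*
Suppose that $\Psi$ is not a submersion at $(\theta,Y)$. Then for some unit vector $\omega$, every $y_i$ is a critical point of $h=\omega\cdot f(\theta,\cdot)$. Since $h$ is analytic and nonconstant, there are multi-indices $\alpha_i\ne0$ with
$$\partial^{\alpha_i}h(y_i)=0,\qquad \nabla\partial^{\alpha_i}h(y_i)\ne0,\qquad i=1,\dots,K.$$
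For each of the countably many choices of multi-indices, these conditions define a manifold of triples $(\theta,\omega,Y)$ of dimension $p+r-1+Kd-K<Kd$. Its projection to the space of samples is a null set.

So for almost every $Y$, the set $\Theta\times\{Y\}$ lies in the open set where $\Psi$ is a submersion. The parametric transversality theorem on that open set finishes the proof. Q.E.D.

*Distinct components.* Let $\Theta$ consist of the $J$-tuples of distinct Gaussians. For multi-indices $1\le|\alpha|\le4$, with $He_\alpha$ the product Hermite polynomials, put
$$f_{j\alpha}(\theta,y)=\frac{\pi_jN(y,\theta_j)}{\sum_k\pi_kN(y,\theta_k)}\,He_\alpha\big(\Sigma_j^{-1/2}(y-\mu_j)\big).$$
These functions have mean zero under the mixture, so a constant linear combination of them is zero. Distinct Gaussians are linearly independent over polynomials, as one sees by comparing growth along generic lines. So the combination is trivial. Also $p+r\le2J\binom{d+4}{4}$, and Lemma 3 applies.

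Let $\Psi'$ consist of the $JD$ components with $|\alpha|\le2$. It equals an invertible matrix times the gradient of the log-likelihood. So transversality to $\{\Psi'=0\}$ says that all critical points in $\Theta$ are nondegenerate.

We also need the forms that govern the splitting of a component, compare [6]:
$$H_j(q)=\sum_ic_{ij}\big(q(y_i)^2-E_{\theta_j}q^2\big).$$
Here $q$ has degree at most two and $E_{\theta_j}q=0$. For $1\le|\alpha|,|\alpha'|\le2$, the difference $He_\alpha He_{\alpha'}-He_{\alpha+\alpha'}$ has degree at most two. Hence when $\Psi'=0$, the matrix of $H_j$ in the Hermite basis is $(\Psi_{j,\alpha+\alpha'})$.

Its determinant is not identically zero on $\{\Psi'=0\}$. To see this, let the components of order four be the fourth moments of the standard Gaussian. Let those of order three be 1 for pure cubes and 0 otherwise. Then the linear block is zero, the quadratic block is positive definite, and the mixed block has rank $d$, so the matrix is invertible.

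Thus $\{\Psi'=0,\ \det(\Psi_{j,\alpha+\alpha'})=0\}$ is a finite union of manifolds of codimension greater than $JD=\dim\Theta$. Transversality to these manifolds means that they are missed. So for almost every $Y$, every $H_j$ is nondegenerate at every critical point in $\Theta$.

*Coinciding components.* Apply the preceding argument to each of the finitely many mixtures obtained by merging components and adding their weights. At an arbitrary critical point, collect equal components into groups $g$. This gives a critical point of a merged mixture with distinct components, and $c_{ij}=(\pi_j/\pi_g)c_{ig}$ for $j\in g$.

The Hessian of the log-likelihood is
$$H(q_1,\dots,q_J)=\sum_jH_j(q_j)-\sum_i\Big(\sum_jc_{ij}q_j(y_i)\Big)^2 .$$
Write $q_j=\bar q_g+r_j$ with $\sum_{j\in g}\pi_jr_j=0$. Then
$$H=H_{\rm merged}(\bar q)+\sum_g\sum_{j\in g}\frac{\pi_j}{\pi_g}H_g(r_j).$$
The first term is nondegenerate. The term for each group is the tensor product of $H_g$ with a positive definite form, so it is nondegenerate too. Hence $H$ is nondegenerate. Q.E.D.
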